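**A SHORT PROOF OF WEAK\* CLOSEDNESS FOR LOCALLY COMPACTLY LIPSCHITZIAN MAPPINGS**

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Glover's theorem that $(\lambda,x)\mapsto\partial(\lambda f)(x)$ is sequentially weak\* closed whenever $f$ is a locally compactly Lipschitzian mapping between Banach spaces. The proof is one estimate for difference quotients, followed by two limits. It constructs no auxiliary sequence, extracts no subsequence and uses no subdifferential calculus. The same estimate gives the known chain rule for a locally Lipschitz real function composed with such a mapping.

## 0. INTRODUCTION

Multiplier rules for cone-constrained programs are often proved by passing to the limit in inclusions $w_i\in\partial(\lambda_i f)(x_i)$, where $\partial$ is the Clarke subdifferential and the multipliers $\lambda_i$ converge only in the weak\* topology. For a general Lipschitz mapping this passage can fail. Glover [3, Theorem 1] proved that it is valid for the locally compactly Lipschitzian mappings of Thibault [8, 9], and applied this to a chain rule and to optimality conditions. Closely related results for these mappings are due to El Abdouni and Thibault [2] and, for the approximate subdifferential, to Jourani and Thibault [4].

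We know of two ways of organising such a limit argument. Glover chooses, for each $i$, a sequence of difference quotients realising the Clarke derivative of $\lambda_i f$ at $x_i$. He makes a diagonal selection from this double sequence, extracts a norm convergent subsequence, and compares the functionals at its limit. The other method writes $\lambda_i f=\lambda f+(\lambda_i-\lambda)f$. It then needs a sum rule, a lemma saying that subgradients of the second summand tend weak\* to zero, and a limiting property of the subgradients of the first. For Fréchet and limiting subgradients in Asplund spaces, see Mordukhovich [6, Lemma 3.27 and Theorem 3.28], the earlier paper of Mordukhovich and Shao [7], and the recent work of Mao and Ye [5, Theorem 2.8].

Our ingredients come from this literature. The splitting of $\lambda_i$ is that of the second method, and the use of uniform boundedness together with compactness is already in [3]. The simplification is to apply them to the supremum of the difference quotients over one fixed neighbourhood of the limit point. That supremum bounds the Clarke derivative at every point of the neighbourhood, so there is nothing to select or diagonalise. Since the splitting is made before any limit is taken, linearity replaces the sum rule, and neither auxiliary result on subgradients is needed. Only this arrangement of the proof is offered as a contribution. Our comparison is with the two methods just described; we have not been able to check the proofs in [2] and [4] against ours.

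## 1. MAIN RESULT

Let $X$ and $Y$ be real Banach spaces, with duals $X'$ and $Y'$. For $f:X\to Y$ and $t>0$ put
$$q(t,x;v)=\frac{f(x+tv)-f(x)}{t}.$$

**DEFINITION** ([9], in the form used in [3]). The mapping $f$ is *compactly Lipschitzian at* $\bar x$ if there exist nonempty norm compact sets $K(v)\subseteq Y$ $(v\in X)$, a mapping $r:(0,1]\times X\times X\to Y$, and neighbourhoods $U$ of $\bar x$ and $V$ of $0$ such that:

- (a) $r(t,x;v)\to0$ as $t\downarrow0$, $x\to\bar x$, for each fixed $v$, and also as $t\downarrow 0$, $x\to\bar x$, $v\to0$;
- (b) $q(t,x;v)\in K(v)+r(t,x;v)$ whenever $x\in U$, $v\in V$ and $0<t\le1$;
- (c) $K(0)=\{0\}$ and $K$ is upper semicontinuous at $0$.

It is *locally compactly Lipschitzian* if this holds at every point.

Such mappings are locally Lipschitz [8]. For $\lambda\in Y'$, the Clarke derivative and subdifferential of $\lambda f$ at $a$ are defined by
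$$(\lambda f)^\circ(a,v)=\limsup_{x\to a,\ t\downarrow0}\lambda\big(q(t,x;v)\big),$$
$$\partial(\lambda f)(a)=\{w\in X': w(v)\le(\lambda f)^\circ(a,v)\text{ for all }v\in X\}.$$
Rescaling $t$ shows that $(\lambda f)^\circ(a,\cdot)$ is positively homogeneous.

**THEOREM 1** (Glover). *Let $f:X\to Y$ be locally compactly Lipschitzian. Suppose that the sequences $(x_i)$, $(\lambda_i)$, $(w_i)$ satisfy*
$$x_i\to\bar x,\qquad \lambda_i\xrightarrow{w^*}\lambda,\qquad w_i\xrightarrow{w^*}w,\qquad w_i\in\partial(\lambda_i f)(x_i).$$
*Then $w\in\partial(\lambda f)(\bar x)$.*

**PROOF:** Take $K,r,U,V$ at $\bar x$, fix $v\in V$, and put $\mu_i=\lambda_i-\lambda$. By the uniform boundedness principle, $M=\sup_i\|\mu_i\|<\infty$. Hence $\mu_i\to0$ uniformly on the compact set $K(v)$: for any $\varepsilon>0$ and any finite $\varepsilon$-net $F$ of $K(v)$, we have $\max_{K(v)}|\mu_i|\le\max_F|\mu_i|+M\varepsilon\to M\varepsilon$.

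Write $q=q(t,x;v)$ and $r=r(t,x;v)$, and let $\sup_\delta$ denote the supremum over $\|x-\bar x\|<\delta$, $0<t<\delta$. Take $\delta>0$ so small that (b) holds and $r$ is bounded on this range. For large $i$ the open ball $\|x-\bar x\|<\delta$ is a neighbourhood of $x_i$. Since $\lambda_i(q)=\lambda(q)+\mu_i(q-r)+\mu_i(r)$ and $q-r\in K(v)$, we obtain
$$w_i(v)\le(\lambda_i f)^\circ(x_i,v)\le{\sup}_\delta\,\lambda_i(q)\le{\sup}_\delta\,\lambda(q)+\max_{K(v)}\mu_i+M\,{\sup}_\delta\|r\|.$$
Let $i\to\infty$, which removes the maximum, and then let $\delta\downarrow0$, which removes the last term by (a). This leaves $w(v)\le(\lambda f)^\circ(\bar x,v)$. By positive homogeneity the inequality extends from $V$ to all of $X$. $\square$

**REMARK.** The proof uses only (b) and the first limit in (a), and only at $\bar x$. It applies unchanged to nets, provided $(\lambda_i)$ is assumed norm bounded.

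The next two examples play no part in the proof. They show why it calls on compactness and on uniform boundedness.

**EXAMPLE 1.** Lipschitz continuity alone is not enough. The mapping $f:\mathbb R\to c_0$ given by $f(x)=(n^{-1}\sin nx)_{n\ge1}$ is $1$-Lipschitz, and the coordinate functionals $\lambda_n$ tend weak\* to $0$. However $\partial(\lambda_nf)(0)=\{1\}$ for all $n$, whereas $\partial(0f)(0)=\{0\}$.

**EXAMPLE 2.** Theorem 1 itself implies the case of the uniform boundedness principle used above, namely that weak\* null sequences in $Y'$ are bounded. Suppose $(\lambda_i)$ were weak\* null and unbounded. After passing to a subsequence, there would be $y_i\to0$ with $\lambda_i(y_i)=1$. By affine interpolation choose a continuous $\varphi:\mathbb R\to Y$ with $\varphi(1/i)=y_i$, and set $f(x)=\int_0^x\varphi(s)\,ds$. Then $f$ is compactly Lipschitzian at each $\bar x$, with $K(v)=\{v\varphi(\bar x)\}$, and $\partial(\lambda_if)(1/i)=\{1\}$. Theorem 1 would give $1\in\partial(0f)(0)=\{0\}$.

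## 2. APPLICATION TO THE CHAIN RULE

Glover [3, Corollary 1] obtains the inclusion below for separable or reflexive $Y$, by combining Theorem 1 with two applications of the mean value theorem. A chain rule in arbitrary Banach spaces, for the approximate subdifferential, is due to Jourani and Thibault [4]. We begin as Glover does, and then use the estimate of Section 1 in place of the second mean value step and the extraction of a limit in $X'$.

We need three standard facts about a locally Lipschitz real function $g$ on a Banach space [1, Propositions 2.1.2 and 2.1.5, Theorem 2.3.7].

1. The set $\partial g(y)$ is nonempty and is bounded in norm by any Lipschitz constant of $g$ near $y$. Its support function is $g^\circ(y,\cdot)$.
2. If $z_i\to y$ and $\lambda_i\in\partial g(z_i)$, then every weak\* cluster point of $(\lambda_i)$ lies in $\partial g(y)$.
3. (Lebourg) If $g$ is Lipschitz on an open set containing the segment $[y,y']$, then $g(y')-g(y)=\lambda(y'-y)$ for some $z\in[y,y']$ and $\lambda\in\partial g(z)$.

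**THEOREM 2.** *Let $f:X\to Y$ be locally compactly Lipschitzian, let $a\in X$, and let $g:Y\to\mathbb R$ be Lipschitz near $f(a)$. Then*
$$\partial(g\circ f)(a)\subseteq D:=\overline{\operatorname{co}}^{\,w^*}\bigcup_{\lambda\in\partial g(f(a))}\partial(\lambda f)(a).$$

**PROOF:** Take $K,r,U,V$ at $a$ and fix $v\in V$. Choose $x_i\to a$ and $t_i\downarrow0$ along which the difference quotients of $g\circ f$ tend to $(g\circ f)^\circ(a,v)$, and put $q_i=q(t_i,x_i;v)$. By fact 3, for large $i$ these quotients equal $\lambda_i(q_i)$, where $\lambda_i\in\partial g(z_i)$ and $z_i\to f(a)$.

By facts 1 and 2 and the Banach–Alaoglu theorem, a subnet of $(\lambda_i)$ converges weak\* to some $\lambda\in\partial g(f(a))$, with $\|\lambda_i-\lambda\|\le M$ for a constant $M$. As in Section 1, eventually
$$\lambda_i(q_i)\le\lambda(q_i)+\max_{K(v)}(\lambda_i-\lambda)+M\|r(t_i,x_i;v)\|,$$
and the last two terms tend to zero along the subnet. Hence, using fact 1,
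$$(g\circ f)^\circ(a,v)\le(\lambda f)^\circ(a,v)\le\sup_{w\in D}w(v).$$
By homogeneity, the inequality between the outer terms holds for all $v\in X$. Since $D$ is convex and weak\* closed, the separation theorem gives the inclusion. $\square$

**CONCLUSION.** Glover's closedness theorem follows directly from the definitions and the fact that a weak\* convergent sequence in the dual of a Banach space converges uniformly on compact sets. The theorem is obtained with no added hypothesis, so this proof can be used wherever the result is needed, in particular for the optimality conditions in [3, Section 2].
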